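\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\TV}{d_{\rm TV}}

\begin{document}

\title{\LARGE\bf When Does a Smoothed Reflector Learn a Density?\\ A Sharp Threshold for Geometric Optics Approximation Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
Geometric Optics Approximation Sampling (GOAS) builds a mirror from $K$ hyperellipsoids, one for each target point in an $n$-dimensional plane, and rounds its creases by a softmin with parameter $\lambda$. In this paper we determine when the reflected light recovers the density from which the points were drawn. The output converges in total variation for every target density on a bounded region if and only if $K\lambda^{n/2}\to\infty$ and $\lambda\log K\to0$. The source and target densities need only be integrable. The first condition is necessary for each individual target, even if the foci and focal parameters are optimized, and the distance tends to one when $K\lambda^{n/2}\to0$. The same threshold $K\lambda^{n/2}\to\infty$ holds for log-sum-exp smoothing of semi-discrete optimal transport. Both sides of this threshold follow from a blow-up at scale $\sqrt\lambda$ and the J\"orgens--Calabi--Pogorelov theorem.

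\section{Introduction}\label{sec:intro}

A sampler built from finitely many target points should be able to produce new points with the right distribution. Weak metrics do not test this ability, since resampling the given points already converges weakly. Total variation does test it: a finitely supported measure is at distance one from every measure with a density.

Sun and Zheng \cite{SZ} introduced a sampler, called GOAS, based on the near-field reflector problem \cite{KO,KW}. Its first stage is a piecewise-hyperellipsoidal mirror that sends a prescribed mass to each of $K$ target points. This mirror only resamples the points. The second stage replaces the minimum in its definition by a softmin with parameter $\lambda$, and every new point is due to this stage. In the maximum mean discrepancy analysis of \cite[Theorem 4.1]{SZ}, the smoothing appears only as an error, to be removed by letting $\lambda\to0$. The constants in the underlying softmin estimate depend on $K$, so that analysis does not say how $\lambda$ should vary with $K$.

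We ask whether the light scattered by the rounded creases fills the gaps between the target points with the correct density. Nothing in the construction is designed to achieve this. The focal parameters are fitted before smoothing, no noise is added, and the output density depends on second derivatives of the mirror. We show that it does happen, for every target density, in the range
\[
K^{-2/n}\ll\lambda\ll 1/\log K,
\]
and that neither end of the range can be relaxed.

The model for this statement is Devroye's theorem \cite{Dev} that a kernel density estimator with bandwidth $r$ is consistent in $L^1$ exactly when $r\to0$ and $Kr^n\to\infty$. Among transport methods, the closest relative of the softmin mirror is the entropic map. Its $L^2$ error is estimated in \cite{PNW} for smooth transport problems and in \cite{PDNW} for a fixed discrete target. Other estimators of transport maps are studied under weaker assumptions in \cite{dLGL,CPP}. These results control the values of a map, and therefore its push-forward in weak metrics. We are not aware of an earlier total-variation criterion for the softmin of a semi-discrete solution, even for the quadratic cost.

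Several ingredients of our argument have precedents. The square root of the regularization parameter is the length scale in Berman's analysis of the Sinkhorn algorithm for smooth data \cite{Ber}. De Philippis and Figalli \cite{DF} reduce general costs to the quadratic one by rescaling at typical points. Regularity above a discretization scale is developed in \cite{GHO,JM}, under quantitative assumptions on the measures. Here no such assumptions are available, and we use a Liouville theorem at a single scale. Measuring regularity by touching paraboloids is standard \cite{CC}.

Our results are the following.
\begin{itemize}
\item In the range above, GOAS converges in total variation for all integrable source and target densities, with either empirical or importance weights. The Jacobian of the smoothed map also recovers the target density at the generated point.
\item If $K\to\infty$ and $K\lambda^{n/2}$ stays bounded, no choice of foci and focal parameters gives convergence to any density. If $K\lambda^{n/2}\to0$, the output becomes singular to the target.
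\item If $\lambda\log K\not\to0$, there are targets for which even weak convergence fails. Normalizing the sum in the softmin removes this obstruction when $\lambda\to0$.
\item The first two conclusions also hold for smoothed semi-discrete Brenier maps.
\end{itemize}

Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:results} states the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:aux} contains the auxiliary estimates and Appendix~\ref{app:proofs} the proofs of the theorems.

\section{Softmin reflectors and their push-forward measures}\label{sec:setup}

This section recalls the construction of \cite{SZ} in coordinates that cover the whole upper hemisphere.

\subsection{Source and target measures}

Let $n\ge1$. We write $B_R(x)$ for an open ball in $\R^n$, $B_R=B_R(0)$, and $\B$ for the closed unit ball. The stereographic chart
\[
m(x)=\frac{(2x,\,1-|x|^2)}{1+|x|^2}\in S^n,\qquad x\in\R^n,
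\]
identifies $\B$ with the closed upper hemisphere. The source is $\mu_s=I\diff x$, where $I$ is any probability density vanishing outside $\B$. A smaller aperture is included by extending $I$ by zero.

Fix $h<0$ and identify $z\in\R^n$ with the point $\bar z=(z,h)$ of the target plane $P$. Let $\Omega\subset\R^n$ be a closed ball centered at the origin, of arbitrary radius. The target is $\mu_t=\pi\diff z$, where $\pi$ is any probability density vanishing outside $\Omega$.

\subsection{Piecewise-hyperellipsoidal reflectors}

The hyperellipsoid with foci $0,\bar z$ and major axis $a>|\bar z|$ has polar radius
\begin{equation}\label{eq:f}
f(x;z,a)=\frac{a^2-|\bar z|^2}{2\,(a-m(x)\cdot\bar z)},\qquad x\in\R^n,
\end{equation}
and focal parameter $d=(a^2-|\bar z|^2)/(2a)$. Let $\gamma\in[0,1)$ be the maximum of $m(x)\cdot\bar z/|\bar z|$ on $\B\times\Omega$. On this set,
\begin{equation}\label{eq:fbounds}
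d/2\le f\le d/(1-\gamma).
\end{equation}
Fix a reference value $d_0>0$ and bounds $0<d_-\le(1-\gamma)d_0/3$ and $d_+\ge3d_0/(1-\gamma)$.

\begin{defn}[Configuration]
A \emph{configuration} of size $K$ consists of functions $f_j=f(\cdot\,;z_j,a_j)$, $1\le j\le K$, with distinct foci $z_j\in\Omega$ and focal parameters $d_j\in[d_-,d_+]$. Its polar radius and visibility cells are
\[
\rho=\min_j f_j,\qquad V_j=\{x\in\B:f_j(x)=\rho(x)\}.
\]
It is \emph{matched} to a probability measure $\mu_t^K=\sum_jw_j\delta_{z_j}$ with all $w_j>0$ if $\mu_s(V_j)=w_j$ for every $j$.
\end{defn}

We write $i(x)$ for the least index with $f_{i(x)}(x)=\rho(x)$. Matched configurations always exist, by the argument of \cite{KO} recalled in Appendix~\ref{app:aux}. We do not need them to be unique.

\subsection{The smoothed reflection map}

For $0<\lambda<1$, put $r=\sqrt\lambda$ and
\begin{equation}\label{eq:softmin}
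\rho_\lambda=-\lambda\log\sum_{j=1}^Ke^{-f_j/\lambda},\qquad
\omega_j=e^{-(f_j-\rho_\lambda)/\lambda}.
\end{equation}
Thus $\rho_\lambda\le\rho$ and $\sum_j\omega_j=1$. The ray with direction $m(x)$ is reflected at $\rho_\lambda(x)m(x)$, and $T(x)\in\R^n$ denotes the point where it then meets $P$. If $\rho_\lambda(x)\le0$ or the reflected ray misses $P$, we call the ray \emph{lost}. The output of the sampler is the measure
\[
\mu_K(A)=\mu_s\{x:\text{the ray is not lost and }T(x)\in A\}.
\]
Let $\pi_K$ be the density of its absolutely continuous part. Since $\mu_K$ has mass at most one,
\begin{equation}\label{eq:TV}
\TV(\mu_K,\mu_t):=\sup_A|\mu_K(A)-\mu_t(A)|=\int(\pi-\pi_K)_+\diff z .
\end{equation}
The dependence of $\lambda,r,\rho,T$ and the configuration on $K$ is usually suppressed.

\section{Error analysis in total variation}\label{sec:results}

\subsection{The range of consistency}

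\begin{thm}[Universal consistency]\label{thm:main}
Fix a source density $I$ and a sequence $\lambda_K\in(0,1)$. Given a target density $\pi$, draw $z_1,z_2,\dots$ independently from $\pi$, and for each $K$ take any configuration matched to $K^{-1}\sum_{j\le K}\delta_{z_j}$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\pi$, almost surely $\TV(\mu_K,\mu_t)\to0$.
\item[(ii)] $K\lambda_K^{n/2}\to\infty$ and $\lambda_K\log K\to0$.
\end{enumerate}
\end{thm}

This follows from three deterministic theorems, stated in the next three subsections.

\subsection{Convergence of the density}

\begin{defn}[Resolution]
Finite measures $\nu_K$ \emph{resolve} $g\in L^1(\R^n)$ at scales $r=r_K\to0$ if, for every $\phi\in C_c(\R^n)$,
\[
r^{-n}\int\phi\Bigl(\frac{z'-z}{r}\Bigr)\diff\nu_K(z')\longrightarrow g(z)\int\phi
\qquad\text{in }L^1(\mathrm dz).
\]
\end{defn}

\begin{thm}[Convergence]\label{thm:conv}
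Let $\lambda\log K\to0$. Suppose that, at scale $r=\sqrt\lambda$, the measures $\mu_t^K=\sum_jw_j\delta_{z_j}$ resolve $\pi$, and the measures $K^{-1}\sum_j\delta_{z_j}$ resolve a function $q$ that is positive $\mu_t$-almost everywhere. Then, for any matched configurations,
\[
\TV(\mu_K,\mu_t)\to0 .
\]
Moreover, for $X\sim\mu_s$,
\begin{equation}\label{eq:jac}
\frac{\pi(T(X))\,|\det DT(X)|}{I(X)}\longrightarrow1\qquad\text{in probability.}
\end{equation}
\end{thm}

By \eqref{eq:jac}, the explicit quantity $I/|\det DT|$ estimates the target density at the generated point. The hypotheses cover both random discretizations considered in \cite{SZ}.

\begin{prop}[Empirical and importance weights]\label{prop:random}
Let $z_1,z_2,\dots$ be independent with density $q$, where $\{q>0\}=\{\pi>0\}$, and let $w_j$ be proportional to $\pi(z_j)/q(z_j)$. If $r\to0$ and $Kr^n\to\infty$, then almost surely $\mu_t^K$ resolves $\pi$ and $K^{-1}\sum_j\delta_{z_j}$ resolves $q$.
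\end{prop}

\begin{rem}
Exact mass matching is not essential. If all cells have positive mass and $\sum_j|\mu_s(V_j)-w_j|\to0$, then the actual masses also resolve $\pi$, and Theorem~\ref{thm:conv} applies to them.
\end{rem}

\subsection{Too little smoothing}

The next result concerns all configurations, matched or not. They may be chosen with full knowledge of $\pi$ and $\lambda$.

\begin{thm}[Lower bounds]\label{thm:lower}
Fix $I$ and $\pi$, and put $\tau=K\lambda^{n/2}$.
\begin{enumerate}
\item[(i)] There is a function $e(\tau)$, tending to zero as $\tau\to0$, such that every configuration satisfies
\[
\TV(\mu_K,\mu_t)\ge1-e(\tau).
\]
If $I$ and $\pi$ are bounded, one can take $e(\tau)=C\tau^{2/(n+2)}$.
\item[(ii)] For every $A<\infty$ there are $\epsilon>0$ and $K_0$ such that every configuration with $K\ge K_0$ and $\tau\le A$ satisfies $\TV(\mu_K,\mu_t)\ge\epsilon$.
\end{enumerate}
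\end{thm}

Part (i) is a volume estimate, while part (ii) comes from rigidity. At scale $\sqrt\lambda$, the softmin becomes the logarithm of the Laplace transform of a measure. Uniform illumination forces that measure to be Gaussian, whereas bounded $\tau$ forces it to be atomic.

\subsection{Too much smoothing}

\begin{thm}[Defocusing]\label{thm:upper}
For every source density and every $c_0>0$ there is $\eta>0$, with $B_{2\eta}\subset\Omega$, that has the following property. If all foci lie in $B_\eta$, all cells are nonempty, and $\lambda\log K\ge2c_0$, then $\mu_K(B_{2\eta})\le1/2$.
\end{thm}

\begin{rem}\label{rem:norm}
The cause is that the sum in \eqref{eq:softmin} moves the mirror toward the source, which changes where a near-field mirror focuses. If $\rho_\lambda$ is replaced by $\rho_\lambda+\lambda\log K$, then Theorem~\ref{thm:conv} holds with $\lambda\to0$ in place of $\lambda\log K\to0$. This is verified at the end of its proof.
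\end{rem}

\subsection{Semi-discrete optimal transport}

\begin{cor}[Quadratic cost]\label{cor:OT}
For distinct $z_j\in\Omega$ and any $a_j\in\R$, put $f_j(x)=a_j-x\cdot z_j$ and
\[
T(x)=-\nabla\rho_\lambda(x)=\frac{\sum_jz_j\,e^{(x\cdot z_j-a_j)/\lambda}}{\sum_je^{(x\cdot z_j-a_j)/\lambda}} .
\]
Then Theorem~\ref{thm:lower} holds, and Theorem~\ref{thm:conv} holds with $\lambda\to0$ in place of $\lambda\log K\to0$. In particular, let $\lambda\to0$, let the $z_j$ be independent with density $\pi$, and let the $a_j$ solve the quadratic transport problem from $\mu_s$ to their empirical measure. Then $T_\sharp\mu_s\to\mu_t$ in total variation almost surely if and only if $K\lambda^{n/2}\to\infty$.
\end{cor}

Since the $a_j$ are arbitrary in the lower bounds, these also apply to the entropic map estimator of \cite{PNW}.

\section{Discussion and conclusions}\label{sec:disc}

\subsection{Discussion}

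The appropriate value of $\lambda$ depends on the purpose of the samples. For expectations of continuous functions, the unsmoothed mirror is already consistent. To recover a density, $\sqrt\lambda$ must be much larger than the spacing $K^{-1/n}$ of the foci. By Theorem~\ref{thm:lower}, refitting the smoothed mirror cannot avoid this requirement.

The upper restriction on $\lambda$ is a near-field effect and is absent for the quadratic cost. The exact spherical mirror used for validation in \cite[Section 5.1]{SZ} is insensitive to the radial shift behind it, because all spheres centered at the source have the same reflection map.

Theorem~\ref{thm:conv} gives no rate, and the constant $\epsilon$ in Theorem~\ref{thm:lower}(ii) comes from compactness. The dimension is fixed throughout. We leave open the best choice of $\lambda$ within the range of consistency for smooth densities.

\subsection{Conclusions}

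Softmin smoothing turns a mirror that reproduces $K$ points into a universally consistent density estimator exactly when $K\lambda^{n/2}\to\infty$ and $\lambda\log K\to0$. This requires no regularity of the densities, of their supports, or of the limiting reflector.

\appendix

\section{Auxiliary estimates}\label{app:aux}

Constants $C$ may depend on $n,h,\Omega,d_\pm$, but not on $K$, $\lambda$ or the configuration. Along a blow-up sequence they may also depend on the bounds assumed for that sequence. We use two published theorems.
\begin{description}
\item[(JCP)] If $u:\R^n\to\R$ is convex and $|\partial u(A)|=\theta|A|$ for all compact $A$, with a constant $\theta>0$, then $u$ is a quadratic polynomial. This is the J\"orgens--Calabi--Pogorelov theorem for Alexandrov solutions; see \cite[Section 4.3]{Fig}.
\item[(D)] Let $q$ and $\chi$ be probability densities on $\R^n$, and let the $z_j$ be independent with density $q$. If $r\to0$ and $Kr^n\to\infty$, then $(Kr^n)^{-1}\sum_{j\le K}\chi((\cdot-z_j)/r)\to q$ in $L^1$ almost surely \cite{Dev}.
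\end{description}

\subsection{Geometry of the reflection}

We first recall why matched configurations exist. For $i\ne j$, the function $1/f_i-1/f_j$ is a nonzero affine function of $m$. Hence the cells overlap in null sets, and their masses are continuous in the $d_j$. Set $d_1=d_0$ and minimize $\sum_jd_j$ over $[d_-,d_+]^{K-1}$ subject to $\mu_s(V_j)\le w_j$ for $j\ge2$. By \eqref{eq:fbounds}, the choice $d_j=d_+$ is feasible. At a minimizer $V_1\neq\emptyset$, so \eqref{eq:fbounds} gives $d_j>d_-$. If the $j$th constraint were strict, we could decrease $d_j$, which shrinks the other cells. So all masses match.

Let $\mathcal O$ be the open set of $(x,t,p)$ such that $t>0$, the point $tm(x)$ lies above $P$, and a radial graph with value $t$ and gradient $p$ at $x$ reflects the ray downward. Let $Z(x,t,p)$ be the point of arrival. Then $T=Z(x,\rho_\lambda,\nabla\rho_\lambda)$, and the focal property reads $Z(x,f_j,\nabla f_j)=z_j$ for $x$ near $\B$. Define the compact sets
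\begin{align*}
\mathcal A&=\{\mathbf v\in\R^{n+1}:\mathbf v_{n+1}\ge0,\ d_-/2\le|\mathbf v|\le d_+/(1-\gamma)\},\\
\mathcal P&=\{(z,\,|\mathbf v|+|\mathbf v-\bar z|):z\in\Omega,\ \mathbf v\in\mathcal A\}.
\end{align*}
The set $\mathcal P$ lies in $\{a>|\bar z|\}$ and contains every $(z_j,a_j)$.

\begin{lem}\label{lem:Z}
The map $Z$ is smooth and injective in $p$, and $D_pZ$ is invertible. For $x\in\B$ and $t>0$, the solution of $Z(x,t,p)=z$ is
\begin{equation}\label{eq:p}
p=\mathsf p(x,t,z):=\frac{t\,\nabla_x(m(x)\cdot\bar z)}{t+|tm(x)-\bar z|-m(x)\cdot\bar z}.
\end{equation}
If $x\in\B$ and $Z(x,t,p)\in\Omega$, then
\begin{equation}\label{eq:twist}
|Z(x,t,p)-z_j|\le C\bigl(|t-f_j(x)|+|p-\nabla f_j(x)|\bigr).
\end{equation}
For all $x\in\B$,
\begin{equation}\label{eq:pair}
C^{-1}\|f_i-f_j\|_{C^2(\R^n)}\le|z_i-z_j|+|a_i-a_j|\le C\bigl(|f_i-f_j|+|\nabla f_i-\nabla f_j|\bigr)(x).
\end{equation}
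\end{lem}

\begin{proof}
Let $\mathbf g\perp m$ be the spherical gradient of the logarithm of the radius. For fixed $(x,t)$ it is an invertible linear function of $p$. The normal is parallel to $m-\mathbf g$, so the reflected direction is
\[
\frac{(|\mathbf g|^2-1)m+2\mathbf g}{1+|\mathbf g|^2}.
\]
Thus $p\mapsto Z$ is composed of a linear isomorphism, an inverse stereographic projection, and a central projection onto $P$. This proves the first assertion. Formula \eqref{eq:p} is the gradient of \eqref{eq:f} for $a=t+|tm-\bar z|$.

The triples $(x,f,\nabla f)$ with $(x,z,a)\in\B\times\mathcal P$ form a compact subset of $\mathcal O$. If the bracket in \eqref{eq:twist} is below a small constant, the mean value theorem gives \eqref{eq:twist}. Otherwise it follows from the boundedness of $\Omega$. The second inequality in \eqref{eq:pair} follows from \eqref{eq:twist} and $a_j=f_j+|f_jm-\bar z_j|$. The first follows from \eqref{eq:f}, since $m$ has bounded derivatives.
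\end{proof}

The displacement of a ray caused by shortening the radius by $s$ is
\[
\Phi_s(x,z,a)=Z\bigl(x,\,f(x;z,a)-s,\,\nabla f(x;z,a)\bigr)-z .
\]
This is smooth in all variables for small $|s|$, and $\Phi_0=0$. On a compact neighborhood of $\B\times\mathcal P$ we therefore have
\begin{equation}\label{eq:Phi}
\sup|\Phi_s|+\operatorname{Lip}\Phi_s\le C|s| .
\end{equation}

\subsection{Touching paraboloids}

For $x\in\B$, define the optical path length through the unsmoothed mirror, and its maximum:
\[
\ell_x(z)=\rho(x)+|\rho(x)m(x)-\bar z|,\qquad\alpha(z)=\max_{x\in\B}\ell_x(z).
\]
These functions are convex and $1$-Lipschitz on $\R^n$, and $|D^2\ell_x|\le C$. The mirror lies inside each hyperellipsoid, so
\begin{equation}\label{eq:contact}
\ell_x(z_j)=\alpha(z_j)=a_j\qquad\text{for }x\in V_j .
\end{equation}

For $u:\R^n\to\R$, let $\Theta(u,x)$ be the least $L\ge1$ such that $u$ is differentiable at $x$ and
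\[
|u(x+v)-u(x)-\nabla u(x)\cdot v|\le L|v|^2\qquad\text{for all }v\in\R^n .
\]
If there is no such $L$, put $\Theta(u,x)=\infty$.

\begin{lem}\label{lem:Theta}
For $u\in\{\rho,\rho_\lambda,\alpha\}$ and $L\ge1$, we have $|\{x\in B_R:\Theta(u,x)>L\}|\le C_R/L$.
\end{lem}

\begin{proof}
We have $\nabla\rho_\lambda=\sum_j\omega_j\nabla f_j$ and $D^2\rho_\lambda\le\sum_j\omega_jD^2f_j$. After a change of sign if necessary, $u$ is therefore $C$-Lipschitz and $\tilde u=u+C|\cdot|^2$ is convex. The restriction of the measure $\Delta\tilde u$ to $B_{R+2}$ has mass at most $C_R$. Let $\mathcal M$ be its Hardy--Littlewood maximal function.

At a point $x\in B_R$ of differentiability, subtract from $\tilde u$ its tangent plane. The difference is nonnegative and convex. For $t\le2$, its mean over $\partial B_t(x)$ is
\[
\int_0^t\frac{\Delta\tilde u(B_\sigma(x))}{|\partial B_\sigma|}\diff\sigma\le Ct^2\mathcal M(x).
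\]
By subharmonicity, its supremum on $B_{t/2}(x)$ obeys the same bound with a larger $C$. Increments $|v|\ge1$ are controlled by the Lipschitz constant. Hence $\Theta(u,x)\le C(1+\mathcal M(x))$, and the weak $(1,1)$ inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:gap}
If $u\in\{\rho,\rho_\lambda\}$ and $\Theta(u,x)\le L$, then for all $j$
\begin{equation}\label{eq:gap}
|\nabla f_j(x)-\nabla u(x)|^2\le CL\,(f_j(x)-u(x)).
\end{equation}
If $x\in\B$, $\Theta(\rho_\lambda,x)\le L$ and $T(x)\in\Omega$, then
\begin{equation}\label{eq:gauss}
\omega_j(x)\le\exp\Bigl(-\frac{|T(x)-z_j|^2}{CL\lambda}\Bigr).
\end{equation}
\end{lem}

\begin{proof}
For all $v$, we have $0\le(f_j-u)(x+v)\le(f_j-u)(x)+\nabla(f_j-u)(x)\cdot v+CL|v|^2$. Minimizing in $v$ gives \eqref{eq:gap}. Inequality \eqref{eq:gauss} says that $|T-z_j|^2\le CL(f_j-\rho_\lambda)$ at $x$. This follows from \eqref{eq:twist} and \eqref{eq:gap} if $f_j-\rho_\lambda\le1$, and from the boundedness of $\Omega$ otherwise.
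\end{proof}

The next lemma shows that foci near a typical target point have their cells near a single source point. Put $G_L=\{z\in\Omega:\Theta(\alpha,z)\le L\}$.

\begin{lem}\label{lem:local}
For $z\in G_L$ there is a unique $S(z)\in\B$ with $\ell_{S(z)}(z)=\alpha(z)$. If $z'\in\Omega$ and $\ell_x(z')=\alpha(z')$, then
\[
|x-S(z)|\le CL|z'-z| .
\]
In particular, $S$ is $CL$-Lipschitz on $G_L$, and $|x-S(z)|\le CL|z_j-z|$ for all $x\in V_j$.
\end{lem}

\begin{proof}
The point $\mathbf v=\rho(x)m(x)\in\mathcal A$ can be recovered from $z$, $a=\ell_x(z)$ and $\beta=\nabla\ell_x(z)$. Indeed, the unit vector from $\mathbf v$ to $\bar z$ is $\mathbf y=(\beta,-\sqrt{1-|\beta|^2})$, and
\[
\mathbf v=\bar z-\frac{a^2-|\bar z|^2}{2(a-\mathbf y\cdot\bar z)}\,\mathbf y .
\]
The triple $(z,a,\beta)$ stays in a compact subset of $\{a>|\bar z|,\ |\beta|<1\}$. So $x$ is a $C$-Lipschitz function of it. Every maximizer at $z\in G_L$ has $a=\alpha(z)$ and $\beta=\nabla\alpha(z)$. This proves uniqueness, and it gives
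\[
|x-S(z)|\le C\bigl(D(z)+|\nabla D(z)|\bigr),\qquad D:=\alpha-\ell_x\ge0 .
\]
Since $\ell_x$ is convex, $0\le D(z+v)\le D(z)+\nabla D(z)\cdot v+L|v|^2$. Thus $|\nabla D(z)|^2\le4LD(z)$. Since $\alpha$ is convex,
\[
0=D(z')\ge D(z)-|\nabla D(z)||z'-z|-C|z'-z|^2\ge\tfrac12D(z)-CL|z'-z|^2 .
\]
Hence $D(z)\le CL|z'-z|^2$ and $|\nabla D(z)|\le CL|z'-z|$, which proves the estimate. The statement about cells follows from \eqref{eq:contact}.
\end{proof}

\subsection{Blow-up at scale $\sqrt\lambda$}

Consider a sequence of configurations with $\lambda=r^2\to0$, and points $x_K\in\B$ at which $\Theta(\rho,x_K)$ is bounded. Let $i=i(x_K)$. Pass to a subsequence on which $(x_K,z_i,a_i)$ converges, and let $E$ be the limit of $-D_pZ(x_K,f_i(x_K),\nabla f_i(x_K))$. This matrix is invertible. Define
\begin{equation}\label{eq:blow}
\varphi_j(y)=\frac{(f_i-f_j)(x_K+ry)}{\lambda},\quad
b_j=-\varphi_j(0)\ge0,\quad
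\xi_j=\nabla\varphi_j(0),\quad
\zeta_j=\frac{z_j-z_i}{r}.
\end{equation}

\begin{lem}\label{lem:blow}
The following hold along this sequence.
\begin{enumerate}
\item[(a)] For all $j$ and $R$,
\[
|\xi_j|^2+|\zeta_j|^2\le Cb_j,\quad
\|\varphi_j+b_j\|_{C^2(B_R)}\le C_R\sqrt{b_j},\quad
\|e^{\varphi_j}\|_{C^2(B_R)}\le C_Re^{-b_j/2}.
\]
\item[(b)] For each $M$, uniformly over $j$ with $b_j\le M$, we have $\zeta_j=E\xi_j+o(1)$ and $\varphi_j(y)=\xi_j\cdot y-b_j+o(1)$ in $C^2_{\rm loc}$.
\item[(c)] Let $\kappa_K>0$ satisfy $s:=\lambda\log\kappa_K\to0$, and suppose that $U_K:=\log(\kappa_K^{-1}\sum_je^{\varphi_j})\to U$ in $C^2_{\rm loc}$. Then
\[
\widehat T_K(y):=\frac{T(x_K+ry)-z_i-\Phi_s(x_K,z_i,a_i)}{r}\longrightarrow E\nabla U(y)\qquad\text{in }C^1_{\rm loc}.
\]
In particular, on each bounded set of $y$ no ray is lost for large $K$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\nabla\rho(x_K)=\nabla f_i(x_K)$, so \eqref{eq:gap} gives $|\xi_j|^2\le Cb_j$. Since $\lambda b_j\le C$, inequality \eqref{eq:pair} gives
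\[
r|\zeta_j|+\|D^2\varphi_j\|_\infty\le C(\lambda b_j+r|\xi_j|)\le Cr\sqrt{b_j}.
\]
This proves (a) and the expansion of $\varphi_j$ in (b). The expansion of $\zeta_j$ is Taylor's formula applied to
$z_j=Z(x_K,\,f_i(x_K)+\lambda b_j,\,\nabla f_i(x_K)-r\xi_j)$.

For (c), let $x=x_K+ry$. Then $\rho_\lambda(x)=f_i(x)-s-\lambda U_K(y)$ and $\nabla\rho_\lambda(x)=\nabla f_i(x)-r\nabla U_K(y)$. Therefore
\[
\widehat T_K(y)=\frac{\Phi_s(x,z_i,a_i)-\Phi_s(x_K,z_i,a_i)}{r}
-\int_0^1\bigl(rU_K\,\partial_tZ+D_pZ\,\nabla U_K\bigr)\diff\sigma ,
\]
where the derivatives of $Z$ are evaluated at $(x,\,f_i-s-\sigma\lambda U_K,\,\nabla f_i-\sigma r\nabla U_K)$. These arguments converge to a fixed point of $\mathcal O$, and their $y$-derivatives are $O(r)$. The first term is $O(s)$ in $C^1_{\rm loc}$ by \eqref{eq:Phi}. The claim follows.
\end{proof}

To count foci near a point we use
\begin{equation}\label{eq:N}
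N(z)=\sum_j\Bigl(1+\frac{|z_j-z|}{r}\Bigr)^{-n-1},\qquad\int_{\R^n}N\diff z=CKr^n .
\end{equation}

\subsection{Choice of the blow-up points}

Call a sequence of $[0,\infty]$-valued random variables $A_K$ \emph{tight} if $\limsup_K\mathbb P(A_K>M)\to0$ as $M\to\infty$. Call it \emph{null} if it tends to zero in probability.

\begin{lem}\label{lem:select}
Let $(A_K^l)_K$ be tight and $(A_K'^{\,l})_K$ be null for each $l\ge1$, and let $F_K$ be events with $\limsup_K\mathbb P(F_K)>0$. Then along a subsequence one can choose outcomes in $F_K$ at which, for each $l$, the sequence $A_K^l$ is eventually bounded and $A_K'^{\,l}\to0$.
\end{lem}

\begin{proof}
Take $\epsilon>0$ with $\limsup_K\mathbb P(F_K)>2\epsilon$, and $M_l$ with $\limsup_K\mathbb P(A^l_K>M_l)<\epsilon2^{-l}$. For each $k$, the event $F_K\cap\bigcap_{l\le k}\{A_K^l\le M_l,\ A_K'^{\,l}\le1/k\}$ has positive probability for infinitely many $K$. Choose such values of $K$ increasing with $k$, and an outcome in each event.
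\end{proof}

Suppose that the laws of random points $Y_K$ converge to $\mu_t$ in total variation. We will use two consequences.
\begin{description}
\item[(T1)] If functions $g_K\ge0$ are tight, or null, for normalized Lebesgue measure on $\Omega$, then so is $g_K(Y_K)$, with the value $\infty$ when $Y_K\notin\Omega$. This follows from the absolute continuity of $\mu_t$.
\item[(T2)] If the laws of $Y_K'$ also converge to $\mu_t$ in total variation and $|Y_K-Y_K'|$ is null, then $|\pi(Y_K)-\pi(Y_K')|$ is null. This follows from Lusin's theorem.
\end{description}

\section{Proof details}\label{app:proofs}

\subsection*{Proof of Theorem \ref{thm:conv}}

Let $X\sim\mu_s$ and $i=i(X)$. Let $W$ be independent of $X$, with a continuous even density supported in $\B$. Put
\[
Y=z_i+rW,\qquad s=\lambda\log(Kr^n),\qquad c=z_i+\Phi_s(X,z_i,a_i).
\]
The hypothesis on $\lambda$ gives $s\to0$. Since $z_i$ has law $\mu_t^K$, which resolves $\pi$, the law of $Y$ converges to $\mu_t$ in total variation. Steps 1--3 show that
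\begin{equation}\label{eq:Delta}
\Delta_K:=\int_{B_3}\bigl(\pi(Y)-\pi_K(c+r\zeta)\bigr)_+\diff\zeta
+\Bigl|\frac{\pi(Y)|\det DT(X)|}{I(X)}-1\Bigr|+|T(X)-Y|
\end{equation}
is null, where $\Delta_K=\infty$ if the ray is lost. Step 4 deduces the theorem.

\medskip\noindent\emph{Step 1: choice of points.}
By Lemma~\ref{lem:Theta}, \eqref{eq:N} and (T1), the variables
\[
\Theta(\rho,X),\quad\Theta(\alpha,Y),\quad\frac{N(Y)}{Kr^n},\quad I(X)^{\pm1},\quad\pi(Y)^{\pm1},\quad q(Y)^{\pm1}
\]
are tight. Let $(\phi_l)\subset C_c(\R^n)$ be a countable family that determines vague convergence. Continuity of translations in $L^1$, the resolution hypotheses and (T1) show that, for each $l$, the following variables are null:
\begin{gather*}
\int_{B_l}|I(X+ry)-I(X)|\diff y,\qquad
\Bigl|r^{-n}\sum_jw_j\phi_l\Bigl(\frac{z_j-Y}{r}\Bigr)-\pi(Y)\int\phi_l\Bigr|,\\
\Bigl|\frac1{Kr^n}\sum_j\phi_l\Bigl(\frac{z_j-Y}{r}\Bigr)-q(Y)\int\phi_l\Bigr| .
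\end{gather*}

Suppose that $\Delta_K$ is not null. Apply Lemma~\ref{lem:select} with $F_K=\{\Delta_K>\epsilon,\ Y\in\Omega\}$ for a suitable $\epsilon>0$. Write $x_K$ for the selected value of $X$, and use the notation \eqref{eq:blow}. Along a further subsequence, $W$ converges, and $I(x_K),\pi(Y),q(Y)$ converge to $I_*,\pi_*,q_*\in(0,\infty)$. Since $\zeta_j=(z_j-Y)/r+W$, we obtain $I(x_K+r\,\cdot)\to I_*$ in $L^1_{\rm loc}$ and the vague limits
\begin{equation}\label{eq:vague}
r^{-n}\sum_jw_j\delta_{\zeta_j}\to\pi_*\diff\zeta,\qquad
(Kr^n)^{-1}\sum_j\delta_{\zeta_j}\to q_*\diff\zeta .
\end{equation}
Lemma~\ref{lem:local} at the point $Y$, applied to $V_j$ and to $x_K\in V_i$, gives
\begin{equation}\label{eq:cells}
|\zeta_j|\le M\quad\Longrightarrow\quad V_j\subset B_{C_Mr}(x_K).
\end{equation}

\medskip\noindent\emph{Step 2: the unsmoothed mirror has a quadratic blow-up.}
Let $u_K=\max_j\varphi_j$. Then $u_K\ge\varphi_i=0$ and $u_K(0)=0$. By Lemma~\ref{lem:blow}(a), an index attaining the maximum somewhere in $B_R$ has $b_j+|\xi_j|\le C_R$. By part (b), a subsequence of $u_K$ converges locally uniformly to a convex function $u\ge0$ on $\R^n$ with $u(0)=0$. For $j(y)=i(x_K+ry)$, every limit point of $\xi_{j(y)}$ belongs to $\partial u(y)$. Thus $\zeta_{j(y)}\to E\nabla u(y)$ almost everywhere.

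Let $\phi\in C_c(\R^n)$. Mass matching and \eqref{eq:cells} give, for all sufficiently large $R$,
\[
r^{-n}\sum_jw_j\phi(\zeta_j)=\int_{B_R}\phi(\zeta_{j(y)})\,I(x_K+ry)\diff y .
\]
Letting $K\to\infty$ and then $R\to\infty$, we get $\pi_*\int\phi=I_*\int\phi(E\nabla u)$. Equivalently,
\begin{equation}\label{eq:brenier}
(\nabla u)_\sharp\,\mathrm dy=\theta^{-1}\diff\xi,\qquad\theta=\frac{I_*}{\pi_*|\det E|}.
\end{equation}
The slopes belonging to the subdifferentials of two distinct points form a null set, because the Legendre transform $u^*$ is not differentiable there. By \eqref{eq:brenier}, the preimage of this set under $\nabla u$ is null. So $(\nabla u)^{-1}(\partial u(A))$ agrees with $A$ up to a null set for every compact $A$, and $|\partial u(A)|=\theta|A|$. By (JCP),
\begin{equation}\label{eq:H}
u(y)=\tfrac12\,y\cdot Hy,\qquad H>0,\qquad|\det(EH)|=I_*/\pi_* .
\end{equation}

We also have, for each $M$,
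\begin{equation}\label{eq:heights}
\max_{|\zeta_j|\le M}b_j\le C_M,\qquad\max_{|\zeta_j|\le M}|b_j-u^*(\xi_j)|\to0 .
\end{equation}
Indeed, $V_j$ is nonempty, so by \eqref{eq:cells} there is $y_j\in B_{C_M}$ with $\varphi_j(y_j)=u_K(y_j)$. This bounds $b_j$ and $\xi_j$. Let $(\xi,b,y)$ be any limit point of such triples $(\xi_j,b_j,y_j)$ as $K\to\infty$. The affine function $y'\mapsto\xi\cdot y'-b$ lies below $u$ and touches it at $y$. Hence $b=u^*(\xi)$, which proves \eqref{eq:heights}.

\medskip\noindent\emph{Step 3: smoothing preserves the blow-up.}
By Lemma~\ref{lem:blow}(a),
\[
\frac1{Kr^n}\sum_{|\zeta_j|>M}\|e^{\varphi_j}\|_{C^2(B_R)}
\le C_R\,\frac{N(Y)}{Kr^n}\,\sup_{t>M}(2+t)^{n+1}e^{-t^2/C}.
\]
This tends to zero as $M\to\infty$, uniformly for large $K$. For the remaining indices, \eqref{eq:heights} and Lemma~\ref{lem:blow}(b) give
$\varphi_j(y)=y\cdot E^{-1}\zeta_j-u^*(E^{-1}\zeta_j)+o(1)$ in $C^2(B_R)$, uniformly in $j$. The second limit in \eqref{eq:vague} now yields
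\[
\frac1{Kr^n}\sum_je^{\varphi_j(y)}\longrightarrow
q_*|\det E|\int_{\R^n}e^{\,y\cdot\xi-\frac12\xi\cdot H^{-1}\xi}\diff\xi=c_*e^{u(y)}
\qquad\text{in }C^2_{\rm loc},
\]
with $c_*>0$. Lemma~\ref{lem:blow}(c), with $\kappa_K=Kr^n$, gives $\widehat T_K(y)\to EHy$ in $C^1_{\rm loc}$. By \eqref{eq:H} and \eqref{eq:Phi}, the last two terms of \eqref{eq:Delta} tend to zero.

Choose $R$ with $EH(B_R)\supset B_4$. For large $K$, the map $\widehat T_K$ is a diffeomorphism from $B_R$ onto a set containing $B_3$. Rays from outside $B_{Rr}(x_K)$ can only increase $\pi_K$. By a change of variables, the first term of \eqref{eq:Delta} is therefore at most
\[
\int_{B_R}\Bigl|\pi(Y)\,|\det D\widehat T_K(y)|-I(x_K+ry)\Bigr|\diff y\longrightarrow0 .
\]
This contradicts $\Delta_K>\epsilon$. Hence $\Delta_K$ is null.

\medskip\noindent\emph{Step 4: the shifted balls cover the target.}
We return to the random points $X$ and $Y$. The shift $\Phi_s$ may be much larger than $r$, so we must show that it nearly preserves $\mu_t$. Fix $L$ and put
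\[
\delta(z)=\Phi_s(S(z),z,\alpha(z)),\qquad z\in G_L .
\]
By \eqref{eq:Phi} and Lemma~\ref{lem:local}, $\delta$ extends to $\R^n$ with $\sup|\delta|+\operatorname{Lip}\delta\le CL|s|\to0$. Let $\Psi=\mathrm{id}+\delta$. For large $K$ this is a bi-Lipschitz bijection of $\R^n$. The change of variables formula gives $\Psi_\sharp(g\diff z)\to g\diff z$ in total variation for $g\in C_c$, and by approximation for $g=\pi$. Let $W'$ be uniform on $B_1$ and independent of $(X,W)$. It follows that the law of $Y'=\Psi(Y)+rW'$ converges to $\mu_t$ in total variation.

On the event $Y\in G_L$ we have $|X-S(Y)|\le CLr$ and $|z_i-Y|\le r$. By \eqref{eq:contact}, also $|a_i-\alpha(Y)|\le r$. Thus
\[
|\Psi(Y)-c|\le r+CL|s|r\le2r
\]
for large $K$, and $B_r(\Psi(Y))\subset B_{3r}(c)$. On this event, the conditional expectation of $(\pi(Y)-\pi_K(Y'))_+$ given $(X,W)$ is at most $\Delta_K/|B_1|$. By (T2) and the tightness of $1/\pi(Y')$, the variable $(1-\pi_K/\pi)_+(Y')\,\mathbf 1_{\{Y\in G_L\}}$ is null. Here we set $(1-\pi_K/\pi)_+=0$ where $\pi=0$, so this variable lies in $[0,1]$. By \eqref{eq:TV} and Lemma~\ref{lem:Theta},
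\begin{align*}
\limsup_K\TV(\mu_K,\mu_t)&=\limsup_K\mathbb E\bigl[(1-\pi_K/\pi)_+(Y')\bigr]\\
&\le\limsup_K\mathbb P(Y\notin G_L)\le\sup_{|A|\le C/L}\mu_t(A).
\end{align*}
Letting $L\to\infty$ proves convergence in total variation. Now (T2) applies to $Y$ and $T(X)$, and \eqref{eq:jac} follows from \eqref{eq:Delta}.

The hypothesis on $\lambda$ was used only to ensure $r\to0$ and $s\to0$. For the radius $\rho_\lambda+\lambda\log K$, Lemma~\ref{lem:blow}(c) and the argument above hold with $s=\lambda\log r^n$, which tends to zero with $\lambda$. This proves the claim in Remark~\ref{rem:norm}.
\qed

\subsection*{Proof of Proposition \ref{prop:random}}

The expression in the definition of resolution has $L^1$ norm at most $\|\phi\|_{L^1}$ times the total mass of $|\nu_K|$. It therefore suffices to treat a countable $L^1$-dense family of functions $\phi$. Applying (D) to their normalized positive and negative parts shows that, almost surely, $K^{-1}\sum_j\delta_{z_j}$ resolves $q$.

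By uniform continuity, $K^{-1}\sum_jg(z_j)\delta_{z_j}$ then resolves $gq$ for each $g\in C(\Omega)$. Choose continuous $g_l\to\pi/q$ in $L^1(q\diff z)$. By the strong law of large numbers, almost surely $K^{-1}\sum_j|g_l-\pi/q|(z_j)\to\|g_lq-\pi\|_{L^1}$ for all $l$. Hence $K^{-1}\sum_j(\pi/q)(z_j)\delta_{z_j}$ resolves $\pi$. Its mass tends to one, so its normalization $\mu_t^K$ resolves $\pi$ as well.
\qed

\subsection*{Proof of Theorem \ref{thm:lower}}

\emph{Part (i).} With the constant of \eqref{eq:gauss}, let
\[
A_L=\Bigl\{z:\sum_j\exp\Bigl(-\frac{|z-z_j|^2}{CL\lambda}\Bigr)\ge1\Bigr\}.
\]
Markov's inequality gives $|A_L|\le C\tau L^{n/2}$. Since $\sum_j\omega_j=1$, a ray with $\Theta(\rho_\lambda,x)\le L$ cannot arrive in $\Omega\setminus A_L$. Testing on that set and using Lemma~\ref{lem:Theta}, we find
\[
1-\TV(\mu_K,\mu_t)\le\sup_{|A|\le C\tau L^{n/2}}\mu_t(A)+\sup_{|A|\le C/L}\mu_s(A).
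\]
For $\tau\le1$, take $L=\tau^{-2/(n+2)}$. Both volume bounds become $C\tau^{2/(n+2)}$, which proves (i). For $\tau>1$ one can take $e(\tau)=1$.

\medskip\noindent\emph{Part (ii).} Suppose that along some sequence $K\to\infty$ we have $Kr^n\le A$ and $\TV(\mu_K,\mu_t)\to0$. Then $r\to0$. Let $X\sim\mu_s$ and $Y=T(X)$, placing $Y$ outside $\Omega$ if the ray is lost. By (T1), Lemma~\ref{lem:Theta} and \eqref{eq:N}, the variables
\[
\Theta(\rho,X),\quad\Theta(\rho_\lambda,X),\quad\Theta(\alpha,Y),\quad N(Y),\quad I(X)^{\pm1},\quad\pi(Y)^{\pm1}
\]
are tight.

\medskip\noindent\emph{Step 1: choice of points.}
Put $Q(x)=|T(x)-z_{i(x)}|/r$, with $Q=\infty$ for lost rays. The largest weight at $X$ is $\omega_{i(X)}$. If $Y\in\Omega$ and $\Theta(\rho_\lambda,X)\le L$, then \eqref{eq:gauss} gives
\[
1\le\sqrt{\omega_{i(X)}}\,\sum_j\sqrt{\omega_j}\le C_L\,N(Y)\,e^{-Q(X)^2/(2CL)} .
\]
So $Q(X)$ is tight. Choose $M_l$ with $\limsup_K\mu_s(Q>M_l)<4^{-l}$. Then choose $l_K\to\infty$ so slowly that $\mu_s(Q>M_l)\le4^{-l}$ for all $1\le l\le l_K$. The functions
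\[
J(z)=\sum_{l=1}^{l_K}2^l\,r^{-n}\mu_s\{x:T(x)\in B_r(z),\ Q(x)>M_l\}
\]
satisfy $\int J\le|B_1|$, so $J(Y)$ is tight. Fubini's theorem, continuity of translations and (T1) show that the variables
\[
r^{-n}|\mu_K-\mu_t|(B_r(Y)),\quad
\int_{B_1}|\pi(Y+r\zeta)-\pi(Y)|\diff\zeta,\quad
\int_{B_l}|I(X+ry)-I(X)|\diff y
\]
are null. Apply Lemma~\ref{lem:select} to all these variables, with $F_K=\{Y\in\Omega\}$. Write $x_K$ for the selected value of $X$ and use the notation \eqref{eq:blow}. We may assume $I(x_K)\to I_*$ and $\pi(Y)\to\pi_*$, with $I_*,\pi_*\in(0,\infty)$.

\medskip\noindent\emph{Step 2: the blow-up has an atomic representation.}
Since $Q(x_K)$ and $N(Y)$ are bounded, $\sum_j(1+|\zeta_j|)^{-n-1}\le C$. Relabel the hyperellipsoids so that $0=b_1\le b_2\le\cdots$. Lemma~\ref{lem:blow}(a) gives $j\,(1+b_j)^{-(n+1)/2}\le C$. Hence the norms $\|e^{\varphi_j}\|_{C^2(B_R)}$ have a summable majorant independent of $K$.

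Along a diagonal subsequence, each $b_j$ converges to some $b_j^*\in[0,\infty]$, and $\xi_j\to\xi_j^*$ whenever $b_j^*<\infty$. By dominated convergence and Lemma~\ref{lem:blow}(b),
\begin{equation}\label{eq:atomic}
\log\sum_je^{\varphi_j(y)}\longrightarrow U(y):=\log\int e^{y\cdot\xi}\diff\nu(\xi),
\qquad\nu=\sum_{b_j^*<\infty}e^{-b_j^*}\delta_{\xi_j^*}\neq0,
\end{equation}
in $C^2_{\rm loc}$. The function $U$ is finite on $\R^n$, and so it is convex and real analytic. Lemma~\ref{lem:blow}(c) with $\kappa_K=1$ gives, locally uniformly,
\[
\frac{T(x_K+ry)-Y}{r}\longrightarrow\Lambda(y):=E\bigl(\nabla U(y)-\nabla U(0)\bigr).
\]

\medskip\noindent\emph{Step 3: the blow-up illuminates uniformly.}
Let $\phi\in C_c(B_1)$ with $0\le\phi\le1$. By the choice of the points,
\[
\int\phi\Bigl(\frac{T(x_K+ry)-Y}{r}\Bigr)I(x_K+ry)\diff y
=r^{-n}\int\phi\Bigl(\frac{z-Y}{r}\Bigr)\diff\mu_K(z)\longrightarrow\pi_*\int\phi ,
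\]
where lost rays are omitted. Fix $l$. For large $K$, rays with $Q>M_l$ contribute at most $2^{-l}J(Y)\le C2^{-l}$. Any other contributing ray $x$ has $|z_{i(x)}-Y|\le(M_l+1)r$. Lemma~\ref{lem:local} at $Y$, applied to $x$ and to $x_K$, then gives $|x-x_K|<R_l\,r$ with $R_l$ independent of $K$. Thus
\[
\Bigl|\pi_*\int\phi-I_*\int_{B_R}\phi\circ\Lambda\Bigr|\le C2^{-l}\qquad\text{for }R\ge R_l .
\]
Letting $R\to\infty$ and then $l\to\infty$, we conclude that $\Lambda_\sharp(I_*\diff y)=\pi_*\diff\zeta$ on $B_1$.

In particular, the range of $\Lambda$ is not contained in a hyperplane, so $\nu$ is not carried by an affine hyperplane. The matrix $D^2U(y)$ is the covariance of an exponential tilt of $\nu$, and is therefore positive definite. Hence $\Lambda$ is a diffeomorphism onto its image, and $\Lambda(0)=0$. The change of variables formula gives $\det D^2U=I_*/(\pi_*|\det E|)$ near the origin. By analyticity this holds on all of $\R^n$.

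By (JCP), $U$ is a quadratic polynomial with positive definite Hessian. Uniqueness of Laplace transforms shows that $\nu$ is a multiple of a nondegenerate Gaussian. This contradicts \eqref{eq:atomic}.
\qed

\subsection*{Proof of Theorem \ref{thm:upper}}

Choose a compact set $\varGamma_0\subset\B\setminus\{0\}$ with $\mu_s(\varGamma_0)\ge1/2$. All cells are nonempty, so \eqref{eq:contact} gives $|a_j-a_1|\le2\eta$. By \eqref{eq:pair}, $\|f_j-f_1\|_{C^1}\le C\eta$. For small $\eta$ it follows that
\[
\rho_\lambda\le f_1+C\eta-\lambda\log K\le f_1-c_0,\qquad|\nabla\rho_\lambda-\nabla f_1|\le C\eta .
\]
Let $t_+=d_+/(1-\gamma)$. The function $\mathsf p$ of \eqref{eq:p} is smooth on $\B\times[0,t_+]\times\Omega$, since its denominator is at least $|\bar z|-m\cdot\bar z>0$.

Suppose that $x\in\varGamma_0$ and $T(x)\in B_{2\eta}$. Then $\rho_\lambda(x)>0$, and at $x$ we have $\nabla\rho_\lambda=\mathsf p(x,\rho_\lambda,T)$ and $\nabla f_1=\mathsf p(x,f_1,z_1)$. Hence
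\begin{equation}\label{eq:defocus}
|\mathsf p(x,\rho_\lambda(x),0)-\mathsf p(x,f_1(x),0)|\le C\eta .
\end{equation}
On the other hand, $\mathsf p(x,t,0)=h\,\psi(x,t)\nabla m_{n+1}(x)$, where $\psi(x,0)=0$ and
\[
\frac1{\psi(x,t)}=1+\frac{|h|m_{n+1}}{t}+\sqrt{1+\frac{2|h|m_{n+1}}{t}+\frac{h^2}{t^2}}\qquad(t>0).
\]
The function $\psi$ is continuous and strictly increasing in $t$, and $\nabla m_{n+1}\ne0$ on $\varGamma_0$. By compactness, $|\mathsf p(x,t',0)-\mathsf p(x,t,0)|$ has a positive lower bound for $x\in\varGamma_0$ and $0\le t'\le t-c_0$, $t\le t_+$. This bound does not depend on $\eta$, so \eqref{eq:defocus} fails for small $\eta$. No ray from $\varGamma_0$ then arrives in $B_{2\eta}$.
\qed

\subsection*{Proof of Theorem \ref{thm:main}}

Under (ii), Proposition~\ref{prop:random} with $q=\pi$ and Theorem~\ref{thm:conv} give (i). The exceptional null set does not depend on the choice of configurations.

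If $K\lambda_K^{n/2}$ is bounded along a subsequence, then Theorem~\ref{thm:lower}(ii) excludes convergence for every $\pi$. If $\lambda_K\log K\ge2c_0>0$ along a subsequence, take $\pi$ uniform on the ball $B_\eta$ of Theorem~\ref{thm:upper}. Along that subsequence $\mu_K(B_{2\eta})\le1/2$ almost surely, while $\mu_t(B_{2\eta})=1$. So even weak convergence fails.
\qed

\subsection*{Proof of Corollary \ref{cor:OT}}

Take $Z(x,t,p)=-p$ and $\ell_x(z)=\rho(x)+x\cdot z$. No ray is lost, and \eqref{eq:contact} holds. The $f_j$ are affine with bounded slopes, so Lemmas~\ref{lem:Theta} and~\ref{lem:gap} hold, the latter because $|T-z_j|=|\nabla\rho_\lambda-\nabla f_j|$. In Lemma~\ref{lem:local}, the point is recovered as $x=\nabla\ell_x$, so $|x-S(z)|=|\nabla D(z)|$ and the rest of the proof is unchanged.

In Lemma~\ref{lem:blow}, we have $\varphi_j(y)=\zeta_j\cdot y-b_j$ exactly, $E$ is the identity, $\Phi_s=0$, and $\widehat T_K=\nabla U_K$ for every $s$. Thus neither bounds on the $a_j$ nor the condition $s\to0$ are needed. The proofs of Theorems~\ref{thm:conv} and~\ref{thm:lower} use the geometry only through these lemmas, \eqref{eq:contact} and \eqref{eq:Phi}, so they apply. Finally, the $a_j$ solve the quadratic transport problem exactly when the cell masses match. The last assertion follows from Proposition~\ref{prop:random}.
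\qed

\end{document}
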